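# Admissible Triggering Thresholds and Regressor Growth in Intermittent Feedback Adaptive Backstepping Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how coarse the sensors and how nonlinear the regressor may be in the state-triggered adaptive backstepping scheme of Sun, Huang and Song. The plant order is at least two, and $\Gamma$ and $\sigma$ denote the scalar adaptation gain and the leakage. For regressors with Lipschitz constant $L$, the largest triggering threshold that guarantees global boundedness is $(1+\Gamma\sigma)/(L\sqrt\Gamma)$, up to factors independent of $L$, $\Gamma$ and $\sigma$. Sufficiency is proved for non-triangular networks with time-varying parameters, under the small-uncertainty condition of the continuous design. Necessity holds already for one unperturbed chain. If only linear growth of the regressor is assumed, the admissible threshold for the unperturbed chain with zero parameter has order $\sqrt\sigma/L$. If the gradient may grow without bound, however slowly, one smooth regressor produces unbounded solutions for every tuning and all positive thresholds. In order two, the regressor $x_1^2$ with an arbitrarily weak non-triangular term causes finite escape and Zeno behavior. The negative results concern this scheme, not arbitrary controllers.

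## I. Introduction

Event-triggered control saves network resources by transmitting a signal only when it has changed enough [1]. The simplest rule is send-on-delta, in which a sensor reports each change of a fixed size [2]. In adaptive backstepping, triggering has been applied to the control input [3] and to the measured states [4]–[6].

Triggered states are harder to handle because they enter the parameter update law. Global results for triggered or quantized measurements commonly assume a globally Lipschitz regressor [5]–[7]. Other works obtain semiglobal bounds [8] or redesign the triggering rule and the controller [9]. Closest to this paper, Sun, Huang and Song [6] combine the treatment of non-triangular uncertainties in [10] with the congelation of variables of [11], and then substitute send-on-delta samples for the states. For fixed backstepping gains, their proof requires $L\Delta\lesssim\min\{1,\sigma\}$, where $\Delta$ is the triggering threshold. It leaves open whether this restriction, or the Lipschitz assumption, is needed.

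Several related instabilities are known. Adaptive loops can drift, burst or diverge under disturbances and unmodeled dynamics [12]–[14]. Small, suitably chosen sensor errors can destroy global stability of nonlinear systems [15]. Send-on-delta PI loops can have limit cycles [16]. These results do not settle the question, because the scheme of [6] includes leakage and its measurement errors are produced by the trajectory itself.

We find the order of the largest admissible threshold for three classes of regressors. For one unperturbed chain of order $n\ge2$, with zero parameter and fixed backstepping gains, the answer is as follows.

| Regressor class | Largest admissible threshold |
|---|---|
| Lipschitz constant $L$ | $\Theta\big((1+\Gamma\sigma)/(L\sqrt\Gamma)\big)$ |
| Linear growth with slope $L$ | $\Theta(\sqrt\sigma/L)$ |
| Any gradient bound increasing to infinity | $0$ |

There are two technical difficulties. First, Young's inequality gives at best the order $\sqrt\sigma/L$. To go beyond it, we bound the total variation of the last backstepping coordinate. The resulting sufficient condition covers weakly coupled networks with time-varying parameters, and the permitted threshold does not vanish as $\sigma\to0$.

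Second, a counterexample must follow the actual packets. We show that each packet of the last sensor adds a fixed amount of energy to the adaptation loop, and that the plant can convert this energy into a drift of the state. To our knowledge, these are the first matching necessary and sufficient threshold conditions for this scheme.

## II. Problem Formulation

Following [6], consider $N$ subsystems of orders $n_i\ge2$:

$$
\begin{aligned}
\dot x_{i,k}&=x_{i,k+1}+f_{i,k},\qquad k<n_i,\\
\dot x_{i,n_i}&=u_i+\varphi_i(x_i)^T\theta_i(t)+\psi_i(x_i)+f_{i,n_i}.
\end{aligned}\tag{1}
$$

The output is $x_{i,1}$. The known functions $\varphi_i,\psi_i$ are continuous, with $\varphi_i(0)=0$. The uncertainties $f_{i,k}=\sum_jf_{ij,k}(x_j,u_j,t)$ are continuous in $(x_j,u_j)$ and measurable in $t$. We omit the index $i$ when discussing one subsystem.

The objective is to determine, for the controller of [6]:

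- which triggering thresholds guarantee global boundedness without Zeno behavior;
- how far the Lipschitz condition on the regressor can be relaxed.

Each result will say which of the following assumptions of [6] it uses.

**Assumption 1.** $|f_{ij,k}|\le\hbar_{ij,k}\|x_j\|+\epsilon_{ij,k}$ for some constants $\hbar_{ij,k},\epsilon_{ij,k}\ge0$.

**Assumption 2.** $\theta_i$ is piecewise continuous, and $\|\theta_i(t)-\theta_i^0\|\le\beta_i$ for some constant vector $\theta_i^0$ and some $\beta_i\ge0$.

**Assumption 3.** $\psi_i$ is globally Lipschitz, and $\varphi_i$ is globally Lipschitz with constant $L_i>0$.

## III. Decentralized Continuous Adaptive Backstepping Control

This section recalls the continuous design, which serves as a benchmark. Fix gains $d_1,\dots,d_n>0$. Put $z_0=0$, $z_1=x_1$ and

$$
\alpha_k=-d_kz_k-z_{k-1}+\sum_{l<k}\frac{\partial\alpha_{k-1}}{\partial x_l}x_{l+1},\qquad z_{k+1}=x_{k+1}-\alpha_k. \tag{2}
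$$

In the notation of [6], $d_k$ is the sum of $c_{i,k}$ and the terms containing $\varpi$. These maps are linear. Writing $z=(z_1,\dots,z_n)^T=Tx$, we have

$$
\dot z=(S-D)z+Tf+b\,\big(u-\alpha_n(x)+\varphi^T\theta+\psi\big). \tag{3}
$$

Here $D=\operatorname{diag}(d_k)$, $b$ is the last unit vector, and $S$ is the skew-symmetric tridiagonal matrix with ones above the diagonal. Put $\|x\|_D^2=z^TDz$. We will use

$$
z_n=x_n+\sum_{k<n}a_kx_k\ \text{ with }a_k>0,\qquad -z_n\alpha_n=\|x\|_D^2\ \text{ at }x=(1,0,\dots,0)^T. \tag{4}
$$

Indeed, after identifying $x_k$ with $s^{k-1}$, (2) reads $z_{k+1}=(s+d_k)z_k+z_{k-1}$, which gives positivity. For the second claim, put $s=0$ and $z_{n+1}=-\alpha_n$, multiply by $z_k$ and sum.

Define $g_i=T_if_i+b\,\varphi_i(x_i)^T(\theta_i(t)-\theta_i^0)$.

**Assumption 4.** There are $\kappa>0$ and $C_g\ge0$ such that, for all $x,u,t$,

$$
\sum_{i,k}|z_{i,k}g_{i,k}|\le\sum_{i,k}(d_{i,k}-\kappa)z_{i,k}^2+C_g. \tag{5}
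$$

**Remark 1.** The gain condition $c_j^*>0$ in the proofs of [6] implies (5). For $f=0$ and constant $\theta$, (5) holds with $\kappa=\min d_{i,k}$, whatever the regressor. Under Assumptions 1–3 and with fixed gains, it holds when all $\hbar_{ij,k}$ and $\beta_iL_i$ are small enough. Some smallness is unavoidable, since $f_1=x_1-x_2$ gives $\dot x_1=x_1$.

For scalars $\Gamma,\sigma>0$, the continuous scheme is

$$
u=\alpha_n(x)-\varphi(x)^T\hat\theta-\psi(x),\qquad \dot{\hat\theta}=\Gamma\big(\varphi(x)z_n-\sigma\hat\theta\big). \tag{6}
$$

Throughout, we write

$$
q=\frac{\theta^0-\hat\theta}{\sqrt\Gamma},\qquad \nu=\Gamma\sigma,\qquad V_i=\tfrac12\|z_i\|^2+\tfrac12\|q_i\|^2,
$$

and take $\theta^0=\theta$ when $\theta$ is constant. The following standard result needs no Lipschitz condition.

**Theorem 1.** Under Assumptions 1, 2 and 4, all solutions of (1), (6) are bounded. If $f=0$ and $\theta=0$, the origin is globally exponentially stable.

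**Proof.** The terms $\pm\sqrt\Gamma z_n\varphi^Tq$ cancel, so

$$
\dot V_i=-z^TDz+z^Tg-\nu\|q\|^2+\sigma\sqrt\Gamma\,q^T\theta^0.
$$

Sum over $i$ and use (5). In the second case, $g=0$ and $\theta^0=0$. ∎

## IV. Decentralized Event-triggered Adaptive Backstepping Control

### A. Event Triggering Mechanism

Let $\bar x_k$ be the last value sent by sensor $k$, with $\bar x(0)=x(0)$, and let $e_k=x_k-\bar x_k$. The sensor transmits when $|e_k|$ reaches $\Delta_k>0$. With $\bar z=T\bar x$, the scheme of [6] is

$$
v=\alpha_n(\bar x)-\varphi(\bar x)^T\hat\theta-\psi(\bar x),\qquad \dot{\hat\theta}=\Gamma\big(\varphi(\bar x)\bar z_n-\sigma\hat\theta\big). \tag{7}
$$

The input $u$ starts at $v(0)$, is held, and is reset to $v$ whenever $|u-v|\ge\Delta_u>0$. Held signals are right-continuous. The proofs apply equally to the rules with strict inequalities used in [6]. We write

$$
\omega=\sqrt\Gamma\,\varphi(\bar x),\qquad \eta=\omega^Tq,\qquad \delta=\Delta_n+\sum_{k<n}a_k\Delta_k,
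$$

so that $|z_n-\bar z_n|\le\delta$.

While $(x,\hat\theta)$ is bounded, so are its derivatives. Each sensor then has a positive minimum inter-event time. Moreover, $v$ has locally bounded variation, so actuator events do not accumulate. Hence a solution continues without Zeno behavior for as long as it stays bounded.

**Lemma 1.** If sensor $k$ sends $\mathcal N_k$ packets in $(t',t'']$, then

$$
\int_{t'}^{t''}e_k\dot x_k\,dt=\tfrac12\Delta_k^2\mathcal N_k+\tfrac12\big[e_k^2\big]_{t'}^{t''}, \tag{8}
$$

$$
\Delta_k\mathcal N_k\le\int_{t'}^{t''}|\dot x_k|\,dt-\big[|e_k|\big]_{t'}^{t''}. \tag{9}
$$

**Proof.** See Appendix A.

**Remark 2.** Identity (8) is the familiar quadratic variation correction for level-crossing partitions; compare [17]. Under (7), $\dot V_i$ contains the term $e_n\eta$, and $\eta$ is the fast part of $\dot x_n$. Each packet of the last sensor therefore contributes $\Delta_n^2/2$ to the energy, whichever way $x_n$ moves.

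### B. Admissible Thresholds for Lipschitz Regressors

The next lemma limits how much the adaptation loop can oscillate. Its bound does not involve the size of the parameter error.

**Lemma 2.** Let $\ell,\rho_0>0$, and let $h$ be a continuous vector function on $\mathbb R$ with $\|h(w)\|\le\ell(\rho_0+|w|)$. Let $w,q$ be absolutely continuous on a compact interval $J$, with

$$
|\dot w-h(w)^Tq|\le\ell\rho_0^2,\qquad \|\dot q+h(w)w\|\le\ell\rho_0^2\quad\text{a.e.}
$$

Then, with $\rho=\rho_0+|w|$ and $C_0=2160$,

$$
\int_J|\dot w|\le C_0\Big(\ell\int_J\rho^2+\max_J\rho\Big).
$$

**Proof.** See Appendix B.

**Theorem 2.** Consider (1), (7) under Assumptions 1–4. There is $c>0$, depending only on $\kappa$ and the gains $d_{i,k}$, with the following property. If

$$
\max_k\Delta_{i,k}\le c\,\frac{1+\Gamma_i\sigma_i}{L_i\sqrt{\Gamma_i}}\qquad\text{for every }i, \tag{10}
$$

then Zeno behavior does not occur, and there are $M,\lambda>0$ such that every solution satisfies

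$$
\|(x,\hat\theta)(t)\|\le M\big(e^{-\lambda t}\|(x,\hat\theta)(0)\|+1\big).
$$

**Proof.** The proof has four steps.

**Step 1: Reduction to short windows.** By Assumption 3 and the triggering rules,

$$
\dot z=(S-D)z+g+b\,(\eta+O(1)),\qquad \dot q=-\omega\bar z_n-\nu q+O(1).
$$

Put $Q_i=-z^TDz+\sum_k|z_kg_k|$. Then

$$
\dot V_i\le Q_i-\nu\|q\|^2+\delta|\eta|+O(\|z\|+\|q\|), \tag{11}
$$

and (5) gives $\sum_iQ_i\le-\kappa\sum_i\|z_i\|^2+C_g$.

Let $R(t)^2=2\sum_iV_i$. The cubic terms cancel in $\dot V_i$, so $|\dot R|=O(1+R)$ and solutions exist for all time.

Fix $t_0$ and put $R=R(t_0)$, $t_1=t_0+R^{-1/2}$ and $J=[t_0,t_1]$. The symbols $O$ and $o$ now refer to $R\to\infty$, uniformly over solutions and $t_0$. On $J$ we have $R(t)=R(1+o(1))$.

For each subsystem define

$$
\zeta=(z_1,\dots,z_{n-1}),\qquad A=(z_n^2+\|q\|^2)^{1/2}.
$$

Then $\dot\zeta=O(R)$ and $A\dot A=(z_n-\bar z_n)\eta+O(AR)=O(AR)$. Thus $\zeta$ and $A$ vary by $O(R^{1/2})$ on $J$.

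Put $\ell=L\sqrt\Gamma\|T^{-1}\|$ and $h(w)=\sqrt\Gamma\,\varphi\big(T^{-1}(\zeta(t_0),w)\big)$. This function is $\ell$-Lipschitz and satisfies $\|h(w)\|\le\ell(\|\zeta(t_0)\|+|w|)$. On $J$ we have $\omega=h(z_n)+O(R^{1/2})$. Hence $\eta=h(z_n)^Tq+O(R^{3/2})$ and

$$
\dot z_n=h(z_n)^Tq+O(R^{3/2}),\qquad \dot q=-h(z_n)z_n+O(R^{3/2}). \tag{12}
$$

**Step 2: A bound in terms of the state.** Take $\rho_0=\|\zeta(t_0)\|+R^{7/8}$. For large $R$, the errors in (12) are below $\ell\rho_0^2$. Lemma 2 gives

$$
\int_J|\eta|\le2C_0\ell\int_J\|z\|^2+o(R^{3/2}). \tag{13}
$$

**Step 3: A bound in terms of the parameter error.** Let $\bar d=\max d_{i,k}$, and fix $\varepsilon\in(0,1]$ with $2\varepsilon+2\bar d\varepsilon^2\le\kappa/4$. Let $I$ be the set of subsystems with $A(t_1)\ge\varepsilon\|\zeta(t_1)\|$. We claim that, for $i\in I$,

$$
\int_J|\eta|\le\frac{8\ell}{\varepsilon}\int_J\|q\|^2+o(R^{3/2}). \tag{14}
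$$

Put $A_0=A(t_0)$. If $A_0\le R^{7/8}$, then $\eta=O(R^{15/8})$ and (14) holds. Otherwise $A=A_0(1+o(1))$ and $\|h(z_n)\|\le3\ell A/\varepsilon$ on $J$.

Choose unit vectors $m_\pm$ with $m_\pm^Th(\pm A_0)=\|h(\pm A_0)\|$. Let $m=m_+$ when $z_n\ge0$, and $m=m_-$ otherwise. Since $A-|z_n|\le\|q\|^2/A$, the Lipschitz property gives

$$
m^Th(z_n)\ge\|h(z_n)\|-2\ell\|q\|^2/A-O(R^{1/2}).
$$

The function $\Psi=-z_nm^Tq$ is absolutely continuous, because it is a locally Lipschitz function of $(z_n,q)$. By (12), almost everywhere,

$$
\begin{aligned}
\dot\Psi&=z_n^2\,m^Th-(h^Tq)(m^Tq)+O(A_0R^{3/2})\\
&\ge(A^2-2\|q\|^2)\|h\|-2\ell A\|q\|^2-O(A_0R^{3/2}).
\end{aligned}
$$

Therefore

$$
A|h^Tq|\le A^2\|h\|\le\dot\Psi+\frac{8\ell}{\varepsilon}A\|q\|^2+O(A_0R^{3/2}).
$$

Divide by $A_0$ and integrate. Since $\Psi/A_0=O(R)$, this proves (14).

**Step 4: Decrease over a window.** Choose $c$ so that (10) implies

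$$
\ell\delta\le\frac{\kappa}{4C_0}+\frac{\varepsilon\nu}{16}.
$$

Split $\delta$ into two corresponding parts, and apply (13) to the first and (14) to the second. For $i\in I$, (11) yields

$$
[V_i]_{t_0}^{t_1}\le\int_J\Big(Q_i+\frac\kappa2\|z_i\|^2-\frac{\nu_i}2\|q_i\|^2\Big)+o(R^{3/2}).
$$

For $i\notin I$, we have $A\le\varepsilon\|\zeta\|+o(R)$ throughout $J$. By the first $n-1$ rows of (3), the function $U_i=\frac12(1+\varepsilon^2)\|\zeta_i\|^2$ then satisfies

$$
\dot U_i\le Q_i+(2\varepsilon+\bar d\varepsilon^2)\|z_i\|^2+\varepsilon^2\sum_k|z_{i,k}g_{i,k}|+o(R^2).
$$

Let $W=\sum_i\max\{V_i,U_i\}$, so that $R(t)^2/2\le W\le R(t)^2$. At time $t_1$, the maximum is $V_i$ for $i\in I$ and $U_i$ otherwise. Summing the two estimates and using (5), we get

$$
[W]_{t_0}^{t_1}\le-\int_J\Big(\frac\kappa4\sum_i\|z_i\|^2+\sum_{i\in I}\frac{\nu_i}2\|q_i\|^2\Big)+o(R^{3/2}).
$$

For $i\notin I$ we also have $\|q_i\|^2\le\|z_i\|^2+o(R^2)$. Hence there are $\lambda,R_*>0$ such that

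$$
W(t_1)\le e^{-2\lambda(t_1-t_0)}W(t_0)\qquad\text{whenever }R(t_0)\ge R_*.
$$

Given $t$ with $R(t)>R_*$, let $t'$ be the last earlier time with $R(t')=R_*$, or $0$ if there is none. Cover $[t',t]$ by consecutive windows. Their lengths are bounded below, since $W$ decreases from one to the next. It follows that $R(t)\le M'e^{-\lambda(t-t')}R(t')$ for a constant $M'$. This proves the bound, and boundedness excludes Zeno behavior. ∎

**Remark 3.** The bound uses only $|e_k|\le\Delta_k$ and $|u-v|\le\Delta_u$, so it also covers arbitrary measurement errors of that size. We have not optimized $c$. The improvement over [6] is in the dependence on $\Gamma$ and $\sigma$.

### C. Divergence for Larger Thresholds and Superlinear Regressors

Take $N=1$, $\psi=0$ and any constant scalar $\theta$, possibly zero. Write $p=x_{n-1}$. Let $\mu:[1,\infty)\to(0,\infty)$ be nondecreasing and $C^1$, with $p\mu'(p)/\mu(p)$ bounded. Consider any regressor satisfying

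$$
\varphi(x)=p\,\mu(p)\,G(x_n/p)\qquad\text{for }p\ge1, \tag{15}
$$

in one of two cases.

- **Case A.** $f=0$, and $G$ is a fixed smooth nonincreasing function, equal to $2$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. We set $\hbar=0$.
- **Case B.** $G\equiv1$, $f_{n-1}=\hbar\|x\|$ with $0<\hbar\le1$, and all other $f_k$ vanish.

**Theorem 3.** There is $C_*$, depending only on $d_1,\dots,d_n$ and $\hbar$, with the following property. In either case, suppose that

$$
\Delta_n\sqrt\Gamma\,\lim_{p\to\infty}\mu(p)>C_*(1+\Gamma\sigma). \tag{16}
$$

Then, for every $\hat\theta(0)$ and all values of the other thresholds, there is a nonempty open set of initial states $x(0)$ from which the solutions of (1), (7) satisfy:

i) $x_{n-1}(t)\to\infty$;

ii) if also $\int_1^\infty dp/(p\sqrt{\mu(p)})<\infty$, this happens in finite time, with infinitely many transmissions.

**Proof.** The pair $(z_n,q)$ rotates rapidly, and we follow it one revolution at a time. Write

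$$
z_n=A\sin\chi,\qquad q=A\cos\chi,\qquad \Omega(p)=\sqrt\Gamma\,p\mu(p),\qquad \xi=(x_1,\dots,x_{n-1}).
$$

We have $\dot x_n=\omega q+r$ and $\dot z_n=\omega q+r_1$, where

$$
r=\alpha_n(\bar x)+u-v+(\varphi(x)-\varphi(\bar x))\theta,\qquad r_1=r+\sum_{k<n}a_k\dot x_k.
$$

Since $\dot q=-\omega\bar z_n-\nu q+O(1)$,

$$
\begin{aligned}
A\dot A&=\omega q(z_n-\bar z_n)+z_nr_1-\nu q^2+O(A),\\
A^2\dot\chi&=\omega(q^2+z_n\bar z_n)+qr_1+\nu qz_n+O(A).
\end{aligned}\tag{17}
$$

Put $\tilde A=A-5\sum_{k<n}a_k|e_k|$ and consider the region

$$
p\ge p_*,\qquad |x_k|\le p\ \ (k<n),\qquad \tilde A\ge Kp,\qquad A\le B\,\Omega(p). \tag{18}
$$

The constants will be chosen in the order $K\ge1$, $C_*$, $B$, $p_*$. The letter $C$ denotes constants depending only on the gains. The symbols $O$ and $o$ refer to $p\to\infty$, uniformly over (18), with all other data fixed.

**Step 1: One revolution.** Suppose (18) holds at time $t_j$. A subscript $j$ denotes values at that time. Put $s_j=A_j/\Omega_j\le B$.

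As long as $|A-A_j|\le A_j/2$ and $\|\xi-\xi_j\|\le\sqrt{p_j}$, we have $\|x\|\le CA_j$. Also, $\|\nabla\varphi\|=O(\mu(p_j))=o(\Omega_j)$ on the segment from $x$ to $\bar x$. Consequently

$$
\|\dot\xi\|\le CA_j,\qquad |r|+|r_1|\le CA_j+o(\Omega_j),\qquad \omega=\Omega_jG(\bar x_n/\bar x_{n-1})(1+o(1)).
$$

Now (17) gives $\dot A=O(\Omega_j)$ and $\dot\chi=\omega(1+o(1))$. Within a time $7/\Omega_j$, therefore,

$$
A-A_j=O(1),\qquad \|\xi-\xi_j\|\le Cs_j=O(1),
$$

so the two provisional bounds persist. Since $G\ge1$, the phase has advanced by $2\pi$ at some time $t_{j+1}\le t_j+7/\Omega_j$. Time integrals below are over $[t_j,t_{j+1}]$.

**Step 2: Drift of the state.** During the revolution, $|x_n-A_j\sin\chi|\le Cp_j\le CA_j/K$. Hence

$$
\dot p\ge A_j\big(\sin\chi+\hbar|\sin\chi|-C/K\big).
$$

Also, $G(\bar x_n/\bar x_{n-1})=G(\operatorname{sgn}\sin\chi)$ outside a set of phases of measure at most $C/K$. We have

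$$
\int_0^{2\pi}\frac{\sin\chi+\hbar|\sin\chi|}{G(\operatorname{sgn}\sin\chi)}\,d\chi=2\gamma,
$$

where $\gamma=1/2$ in Case A and $\gamma=2\hbar$ in Case B. Changing the variable from $t$ to $\chi$ gives $p_{j+1}-p_j\ge s_j(2\gamma-C/K-o(1))$. Fix $K\ge14/\gamma$ large enough that

$$
\gamma s_j\le p_{j+1}-p_j\le Cs_j. \tag{19}
$$

For $k\le n-2$, the change in $x_k$ is at most $14p_j/\Omega_j\le\gamma s_j$. Thus $|x_k|\le p$ holds again at $t_{j+1}$.

**Step 3: Gain in amplitude.** Integrate the first equation of (17), using $\omega q=\dot x_n-r$ and $\int|r|=O(1)$. This gives

$$
A_j(A_{j+1}-A_j)\ge\int e_n\dot x_n+\sum_{k<n}a_k\int e_k\dot x_n-C(1+\nu)A_js_j-o(A_j).
$$

Since $\xi$ changes by $O(1)$, both $x_n$ and $\bar x_n$ equal $A_j\sin\chi+\text{const}+O(1)$. The total variation of $\bar x_n$ is therefore at least $4A_j-O(1)$. It equals $\Delta_n\mathcal N_n$, so (8) gives

$$
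\int e_n\dot x_n\ge2\Delta_nA_j-O(1).
$$

For the other sensors, note that $\int\dot x_n=O(1)$ and $\int|\dot x_n|\le(4+o(1))A_j$. By (9), throughout the revolution,

$$
|e_k(t)-e_k(t_j)|\le\int|\dot x_k|+\Delta_k\mathcal N_k\le Cs_j-\big[|e_k|\big]_{t_j}^{t_{j+1}}.
$$

It follows that

$$
\Big|\int e_k\dot x_n\Big|\le5A_j\Big(Cs_j-\big[|e_k|\big]_{t_j}^{t_{j+1}}\Big)+O(1).
$$

These boundary terms are exactly the ones included in $\tilde A$. For large $p_*$ we conclude that

$$
\tilde A_{j+1}-\tilde A_j\ge\Delta_n-C(1+\nu)s_j. \tag{20}
$$

In the other direction, (17) and $\int\omega=2\pi+o(1)$ give

$$
A_{j+1}-A_j\le7\delta+Cs_j. \tag{21}
$$

**Step 4: Invariance.** Let $C$ be a common constant for (19)–(21). Put

$$
C_*=2CK(1+K),\qquad \ell_*=C_*(1+\nu)/\Delta_n.
$$

By (16), $\Omega(p)\ge\ell_*p$ for large $p$. Choose $B$ with $B\ell_*\ge4K$ and $B\ell_*\gamma\ge C+14\delta/B$.

We first check $\tilde A\ge Kp$ at $t_{j+1}$. If $A_j\ge2Kp_j$, it holds because all changes are $O(1)$. Otherwise $s_j\le2K/\ell_*$, and (19), (20) give

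$$
[\tilde A-Kp]_{t_j}^{t_{j+1}}\ge\Delta_n-C(1+\nu+K)s_j\ge0.
$$

Next we check $A\le B\Omega$. If $s_j\le B/2$, it holds because $A$ changes by $O(1)$. Otherwise, monotonicity of $\mu$ with (19) and (21) gives

$$
B(\Omega_{j+1}-\Omega_j)\ge B\ell_*\gamma s_j\ge Cs_j+7\delta\ge A_{j+1}-A_j.
$$

Thus (18) is preserved. For a given $\hat\theta(0)$, it holds initially on the open set where $p$ is large enough, $|x_k|<p$ for $k\le n-2$, and $2Kp<z_n<3Kp$.

If $p_j$ were bounded, $s_j\ge Kp_j/\Omega(p_j)$ would be bounded away from zero, contradicting (19). Hence $p_j\to\infty$. Since $p=p_j+O(1)$ during each revolution, i) follows.

**Step 5: Escape time.** Here $c'$ denotes positive constants that may depend on all the data. Put $H=\tilde A+C(1+\nu)p/\gamma$. By (19) and (20), $H_{j+1}-H_j\ge\Delta_n$. By (18), $A_j/2\le H_j=O(A_j)$. Therefore

$$
H_{j+1}^2-H_j^2\ge\Delta_ns_j\Omega_j\ge c'\int_{p_j}^{p_{j+1}}\Omega(p)\,dp.
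$$

Sum over $j$ and use $\Omega(p/2)\ge c'\Omega(p)$. This gives $A_j^2\ge c'p_j\Omega_j$ for large $j$, and so

$$
t_{j+1}-t_j\le\frac{7s_j}{A_j}=O\Big(\int_{p_j}^{p_{j+1}}\frac{dp}{p\sqrt{\mu(p)}}\Big).
$$

Under the hypothesis of ii), these durations are summable. Every revolution contains a transmission, which completes the proof. ∎

For one chain with fixed gains, let $\Delta^*(L,\Gamma,\sigma)$ be the supremum of the numbers $\Delta$ with the following property. Whenever all $\Delta_k\le\Delta$, all solutions are bounded for every plant with $f=0$, $\psi=0$, constant $\theta$ and an $L$-Lipschitz regressor.

**Corollary 1.** There are $c,C>0$, depending only on the gains, such that

$$
c\,\frac{1+\Gamma\sigma}{L\sqrt\Gamma}\le\Delta^*(L,\Gamma,\sigma)\le C\,\frac{1+\Gamma\sigma}{L\sqrt\Gamma}\qquad\text{for all }L,\Gamma,\sigma>0.
$$

**Proof.** Theorem 2 gives the lower bound. For the upper bound, use Case A with constant $\mu$. Multiply the formula in (15) by a smooth cutoff that vanishes for $p\le1/2$ and equals one for $p\ge1$. The resulting regressor has Lipschitz constant at most a fixed multiple of $\mu$, and Theorem 3 applies. ∎

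**Corollary 2.** Let $n\ge2$, and let $\Phi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There is a smooth scalar $\varphi$, with $\varphi(0)=0$ and $\|\nabla\varphi(x)\|\le\Phi(\|x\|)$, for which the plant with $f=\psi=\theta=0$ behaves as follows for every choice of gains, $\Gamma$ and $\sigma$. The continuous loop is globally exponentially stable. The triggered loop has unbounded solutions for all positive thresholds.

**Proof.** Use the same cutoff with a smooth nondecreasing $\mu>0$ on $[1/2,\infty)$ satisfying $p\mu'\le\mu$. Then $\|\nabla\varphi(x)\|\le C_1\mu(p)$ for a fixed $C_1$. We can make $\mu$ unbounded while keeping $C_1\mu\le\Phi$: hold $\mu$ constant until $\Phi$ permits a doubling, double it smoothly over an interval $[r,4r]$, and repeat. Condition (16) then holds for every tuning. Apply Theorems 1 and 3. ∎

**Remark 4.** A dead zone of fixed width does not prevent this divergence. Replace $\bar z_n$ in the update law by $\bar z_n-Z(\bar z_n)$, where $Z$ is bounded, piecewise continuous, and constant on each side of a bounded interval.

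Step 3 acquires the term $\int\omega qZ(\bar z_n)$. The values $Z(\bar z_n)$ and $Z(z_n)$ differ on a set of phases of measure $O(1/A_j)$. The new term therefore equals $\int Z(z_n)\dot z_n+O(1)=O(1)$. Elsewhere it suffices to replace $\delta$ by $\delta+\sup|Z|$.

### D. Regressors of Linear Growth

A Lipschitz bound limits both the size of the regressor and its change between adjacent sensor levels. If only the size is limited, a different law holds.

**Theorem 4.** Consider (1), (7) with $N=1$, $f=0$, $\psi=0$ and $\theta=0$, and let $\Gamma>0$ be arbitrary.

i) If $\|\varphi(x)\|\le L\|x\|_D$ and $L\big(\Delta_n+2\sum_{k<n}a_k\Delta_k\big)<4\sqrt\sigma$, all solutions are bounded.

ii) If $L\Delta_n>4\sqrt\sigma$, there are a smooth scalar $\varphi$ with $|\varphi(x)|\le L\|x\|_D$ and an initial condition $(x(0),\hat\theta(0))$ for which $x_1(t)\to\infty$.

In particular, the constant $4$ is exact in the limit where the first $n-1$ thresholds are negligible compared with $\Delta_n$.

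**Proof.** **1) Boundedness.** Write $V=V_1$. The function $\tilde V=V+\frac12|e_n|(\Delta_n-|e_n|)$ is continuous across events. The added term has derivative $(\frac12\Delta_n\operatorname{sgn}e_n-e_n)\dot x_n$, and $\dot x_n=\eta+O(1+\|x\|)$. Hence

$$
\dot{\tilde V}\le-\|x\|_D^2-\sigma\|\hat\theta\|^2+\Big(\frac{\Delta_n}2+\sum_{k<n}a_k\Delta_k\Big)L\|x\|_D\|\hat\theta\|+O(1+\sqrt V).
$$

The quadratic form is negative definite by hypothesis, which proves i).

**2) Divergence.** We make $x_n$ alternate between two positive sensor levels forever. Write

$$
\Delta=\Delta_n,\qquad \Lambda=\|(1,0,\dots,0)^T\|_D,\qquad \lambda_0=\frac{L\Delta\Lambda}{4\sigma}.
$$

Take $\varphi(x)=L\|x\|_DG_1(x_n)$. Here $G_1$ is smooth, vanishes near zero, and satisfies $|G_1|\le1$, $G_1(\Delta)=-1$ and $G_1(2\Delta)=1$. Start from $x(0)=(X,0,\dots,0,\Delta)^T$ and $\hat\theta(0)=2\lambda_0X$.

While $x_n\in[\Delta,2\Delta]$, we have $\bar x_n\in\{\Delta,2\Delta\}$, and $x_1,\dots,x_{n-1}$ are nondecreasing. Moreover,

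$$
x_1\ge X+\frac{\Delta t^{n-1}}{(n-1)!},\qquad 0\le x_k\le2\Delta t^{n-k}\quad(k\ge2).
$$

Thus $x_k/x_1=o(1)$ for $k\ge2$ as $X\to\infty$, uniformly in $t$.

Put $z^\circ=\frac32\Delta+\sum_{k<n}a_k\bar x_k$ and $r=\alpha_n(\bar x)+u-v$. Then $\bar z_n-z^\circ=\frac12\Delta G_1(\bar x_n)$ and $r=O(x_1)$. By (4), $z^\circ r=-\Lambda^2x_1^2(1+o(1))$. Define

$$
F=\frac{\hat\theta^2-\lambda_0^2x_1^2}{2\Gamma}+z^\circ(x_n-\Delta).
$$

Since $a_k>0$, all jumps of $F$ are nonnegative. Between events, $\dot x_n=r-\varphi(\bar x)\hat\theta$ gives

$$
\dot F=\tfrac12L\Delta\|\bar x\|_D\hat\theta-\sigma\hat\theta^2-\Lambda^2x_1^2(1+o(1)).
$$

While $F\ge0$, continuity of $\hat\theta$ gives $\hat\theta\ge(1-o(1))\lambda_0x_1$. The term $\varphi(\bar x)\hat\theta$ then dominates $r$. Hence $x_n$ increases when $\bar x_n=\Delta$ and decreases when $\bar x_n=2\Delta$, and it cannot leave $[\Delta,2\Delta]$.

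When $0\le F\le1$, we have $\hat\theta=\lambda_0x_1(1+o(1))$, so

$$
\dot F=\Lambda^2x_1^2\Big(\frac{L^2\Delta^2}{16\sigma}-1+o(1)\Big)>0.
$$

For large $X$ we have $F(0)>1$, and so $F$ stays positive. The solution exists for all time, since $x$ grows polynomially and the equation for $\hat\theta$ is linear. Since $x_n\ge\Delta$ throughout, $x_1\to\infty$. ∎

**Remark 5.** Theorems 3 and 4 limit the scheme (7). They do not cover parameter projection or nonlinear damping, and designs that tolerate sensor errors by domination exist for strict-feedback systems [18].

## V. Illustrative Example

The simulation in [6] uses a regressor containing $x_1^2$ and couplings proportional to a state norm. Keeping just these two features gives

$$
\dot x_1=x_2+\hbar\|x\|,\qquad \dot x_2=u+\theta\varphi(x),
$$

with constant $\theta$. For $d_1=d_2=1$, we have $z=(x_1,x_1+x_2)^T$ and $\sum_k|z_kg_k|\le2.3\hbar\|z\|^2$. Assumption 4 therefore holds for $0<\hbar\le0.4$. In this range the continuous loop is globally bounded for every regressor.

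First let $\varphi=x_1^2$. This is Case B with $\mu(p)=p$. For every tuning and all positive thresholds, the triggered loop has an open set of initial states whose output escapes in finite time.

Next let $\varphi=Lx_1$ and $\Delta_1=\Delta_2=\Delta$, with $d_1=d_2=1$ and $L\Delta>2C_*\sqrt\sigma$. By Theorem 2, the loop is globally bounded for all sufficiently small $\Gamma$ and for all sufficiently large $\Gamma$. By Theorem 3, it has unbounded solutions at $\Gamma=1/\sigma$. Raising the adaptation gain thus first destroys global boundedness and later restores it, although Assumptions 1–4 hold throughout.

## VI. Conclusion

For the scheme of [6] with fixed backstepping gains, the largest admissible threshold for Lipschitz regressors has order $(1+\Gamma\sigma)/(L\sqrt\Gamma)$. The sufficient condition extends to non-triangular time-varying networks under Assumption 4. For an unperturbed chain with zero parameter, assuming only linear growth reduces the order to $\sqrt\sigma/L$. Replacing the Lipschitz constant by any gradient bound that increases to infinity leaves no admissible threshold. The exact constant in the Lipschitz case and the size of the residual set near the critical threshold remain open.

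## Appendix A

**Proof of Lemma 1.** Between transmissions, $\frac{d}{dt}\frac12e_k^2=e_k\dot x_k$ and $\frac{d}{dt}|e_k|\le|\dot x_k|$. At each transmission, these two functions drop by $\frac12\Delta_k^2$ and $\Delta_k$, respectively. Integration gives (8) and (9). ∎

## Appendix B

**Proof of Lemma 2.** The hypotheses imply that $w$ is Lipschitz and $\|\dot q\|\le\ell\rho^2$. We first show that, on any interval $[t',t'']$ of length $\tau$ where $\rho\le P$,

$$
\int_{t'}^{t''}|\dot w|\le|w(t'')-w(t')|+\ell P^2\tau(1+\ell P\tau). \tag{22}
$$

Suppose first that $w(t')=w(t'')$. Write $\dot w=h(w)^Tq(t')+E$, where $|E|\le\ell P^2(1+\ell P\tau)$. The product $h(w)^Tq(t')\dot w$ is the derivative of a function of $w$, so its integral vanishes. (Primitives of the regressor are also the basis of immersion and invariance designs [19].) By the Cauchy–Schwarz inequality,

$$
\Big(\int|\dot w|\Big)^2\le\tau\int\dot w^2=\tau\int E\dot w\le\tau\sup|E|\int|\dot w|,
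$$

which gives (22).

In general, assume $w(t'')\ge w(t')$, the other case being symmetric. Put

$$
Y(t)=\min\Big\{w(t''),\ \max_{[t',t]}w\Big\}.
$$

This function is Lipschitz and nondecreasing, and agrees with $w$ at both endpoints. On $\{w=Y\}$ we have $\dot w=\dot Y$ a.e., so this set contributes at most $w(t'')-w(t')$. On each component of $\{w\ne Y\}$, $Y$ is constant, so $w$ has equal endpoint values. Applying the first case to these components and summing proves (22).

Now divide $J$ into successive pieces. Piece $j$ starts with $\rho=P_j$. It ends when $\rho$ doubles, when $\rho$ halves, when time $1/(\ell P_j)$ has elapsed, or when $J$ ends, whichever comes first. Ties are broken arbitrarily. There are finitely many pieces, since $\rho$ is Lipschitz and at least $\rho_0$. By (22), the variation of $w$ on piece $j$ is at most $15P_j$.

Mark the first and last pieces, and all pieces of the following two types.

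- *A piece that ends by elapsed time.* On it, $\ell\int\rho^2\ge P_j/4$.
- *A halving piece that immediately follows a doubling piece.* Consider the interval from the last time in piece $j-1$ with $\rho=P_j/2$ to the end of piece $j$. Inside it, $P_j/2<\rho\le2P_j$, so $w$ keeps its sign. Thus $w$ has equal endpoint values and variation at least $P_j$. By (22), the length $\tau$ satisfies $1\le4\ell P_j\tau(1+2\ell P_j\tau)$, so $\ell P_j\tau\ge1/6$. Hence $\ell\int\rho^2\ge P_j/24$ on this interval.

These intervals have disjoint interiors. Therefore

$$
\sum_{j\text{ marked}}P_j\le24\ell\int_J\rho^2+2\max_J\rho.
$$

Between consecutive marked pieces $j<j'$, there is a run of halvings followed by a run of doublings, either of which may be empty. Their starting values sum to at most $4P_j+P_{j'}$. The sum of all $P_j$ is thus at most six times the marked sum. The lemma follows with $C_0=15\cdot6\cdot24$. ∎
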